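# Minimizing Analytic Pseudoconvex Functions with o(log 1/ε) Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider pseudoconvex functions of $n$ variables which have a minimizer well inside a ball and whose derivatives satisfy given analytic or Gevrey bounds. A deterministic algorithm is presented which reaches the minimum value within $\varepsilon$ using $(\log 1/\varepsilon)^{6/7}$ evaluations of the function and its gradient, times a polynomial in $n$ and $\log\log 1/\varepsilon$. The bound is uniform over the class, and no growth or nondegeneracy condition is assumed. Hence the logarithmic rate of cutting plane methods is not optimal for these functions. We also prove that a deterministic algorithm needs at least $(\log 1/\varepsilon)^{1/2-o(1)}$ evaluations, even for convex analytic functions, and that the exponent $1/2$ is attained when $n=1$. Arithmetic is exact and only evaluations are counted.

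**Keywords:** pseudoconvex functions, level sets, cutting planes, oracle complexity.

## 1 Introduction

We study how many values and gradients are needed to minimize a very smooth function with convex level sets when nothing is known about its behavior at the minimizer. For convex functions the center of gravity method ([8], [10]) needs $O(n\log 1/\varepsilon)$ evaluations, and Nemirovski and Yudin [9] (1983) proved that this order is optimal. Newton type methods are faster near a nondegenerate solution, but their constants deteriorate with the least eigenvalue of the Hessian. The question here is whether smoothness alone improves the worst case.

We prove that it does. Let $f$ be pseudoconvex on the ball of radius 4, with values in $[0,1]$ and a minimizer in the unit ball. Suppose that $f$ and its gradient are within $2^{-3N}$ of an unknown polynomial of degree $d$ and its gradient. Then accuracy $\varepsilon=2^{-N}$ is reached with
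$$(n\log (dN))^{O(1)}\,N^{6/7}$$
evaluations (Theorem 4.1). Since only the logarithm of $d$ appears, the result covers analytic functions and all Gevrey classes. The latter contain functions which are flat to infinite order at the minimizer. We also show that no deterministic algorithm has a uniform bound of order $\log\log 1/\varepsilon$ on these classes (Theorem 5.2).

The starting point is the paper by Echebest, Guardarucci, Scolnik and Vacchino [3]. They choose distant points on a level surface along conjugate directions and intersect the corresponding tangent hyperplanes. For quadratics this gives the Newton step, as also observed by Gaudioso and Monaco [4] (1994). In [3] quadratic convergence is proved when the Hessian at the solution is positive definite. We use the system
$$\nabla f(y^i)^T(y^i-x)=k_i\,\big(f(y^i)-f(\tilde c)\big),\qquad i=1,\dots,r, \tag{1.1}$$
where $\tilde c$ is the current point and each conjugate direction has its own integer $k_i$. With a common degree this is Euler's identity, which Jacobson and Oksman [7] (1972) used for homogeneous functions. In one variable it is Schröder's step for a multiple root.

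We describe level sets by Taylor coefficients and split the space according to degrees. These ideas come from the study of convex hypersurfaces of finite type by Bruna, Nagel and Wainger [2] (1988) and Schulz [12] (1991). Here the degrees change with the level and may be very large.

Among related complexity results, Renegar [11] (1987) approximates the zeros of a given univariate polynomial at a cost of order $\log\log 1/\varepsilon$ for fixed degree. Slot, Steurer and Wiedmer [13] (2025) minimize a given convex polynomial in time polynomial in its size and in $\log 1/\varepsilon$. Gebken and Ulbrich [5] (2026) obtain local superlinear convergence from higher order cutting plane models under a growth condition. We know of no earlier uniform $o(\log 1/\varepsilon)$ bound for analytic convex functions of several variables.

Section 2 describes how the level sets shrink. Section 3 analyzes the step (1.1). Section 4 gives the general algorithm and its complexity. Section 5 treats analytic and Gevrey functions, the lower bound and the case $n=1$. Two auxiliary lemmas are proved in the Appendix.

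## 2 The level sets

We denote by $B_r$ the closed Euclidean ball of radius $r$ about the origin. Logarithms are in base 2.

**Definition 2.1:** A differentiable function is pseudoconvex if $f(x)<f(y)$ implies $\nabla f(y)^T(x-y)<0$.

Differentiable convex functions are pseudoconvex, and pseudoconvex functions have convex level sets. Given integers $N\ge4$ and $d\ge1$, we assume:

**(H1)** $f$ is $C^1$ and pseudoconvex on $B_4$, $0\le f\le1$ there, and its minimum $f^*$ is attained at some $x^*\in B_1$.

**(H2)** There is a polynomial $P$ of degree at most $d$ with $|f-P|+\|\nabla f-\nabla P\|\le2^{-3N}$ on $B_4$.

The algorithm knows $n,d,N$, but not $P$ or $f^*$. An evaluation returns $f$ and $\nabla f$ at a point of $B_4$.

Put $\lambda=\lceil n\log(2ndN)\rceil$. We write $X\lesssim X'$ for $X\le2^{O(\lambda)}X'$, and $X\approx X'$ if also $X'\lesssim X$. The letter $K$ denotes a sufficiently large absolute integer. Implied constants are absolute and do not depend on $K$, except when we count evaluations. The parameters are
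$$Q=2^{K\lambda},\quad T=K^2n\lambda,\quad D=\lceil N^{1/7}\rceil,\quad s=D\lambda,\quad Y=2^{Kn(n+1)s},$$
$$m=(D+1)^2\log Y,\quad W=\frac1{Kn^2mD},\quad \ell=\frac{K\lambda}{W},\quad M=\frac{3\log Y}{W}.$$
Thus $4s\le m\le\ell\le M$, and $M=(n\lambda)^{O(1)}D^5$ once $K$ is fixed.

We shall often use **Markov's inequality** [1]: if a univariate polynomial of degree at most $d$ is bounded in modulus by $A$ on an interval of length $r$, then its $j$th derivative is bounded there by $A(2d^2/r)^j$.

### 2.1 Measuring the level sets

Let $L_\sigma=\{x\in B_4: f(x)\le f^*+2^{-\sigma}\}$. We say that $c$ *has depth* $\sigma$ if $c\in L_\sigma\cap B_3$. Such a point also has every smaller depth. Write $P(x^*+h)=\sum_jq_j(h)$ with $q_j$ homogeneous of degree $j$, and define
$$p_\sigma(h)=\max\Big\{\|h\|,\ \max_{1\le j\le d}\big(2^\sigma|q_j(h)|\big)^{1/j}\Big\}.$$
Note that $p_\sigma(\alpha h)=|\alpha|p_\sigma(h)$.

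**Lemma 2.1:** Let $\sigma\le2N$.

a) If $p_\sigma(h)\le1/4$, then $x^*+h\in L_{\sigma+1}\cap B_2$. If $x^*+h\in L_\sigma$, then $p_\sigma(h)\le4d^2$.

b) $p_\sigma(h_1+\dots+h_j)\le16jd^2\max_ip_\sigma(h_i)$.

c) If $c$ has depth $\sigma$ and $p_\sigma(h)\le1/(80d^2)$, then $c+h\in B_4$ and $f(c+h)\le f(c)+2^{-\sigma}$.

**Proof.** Put $t=2^{-\sigma}$, so that $|f-P|\le t/16$.

a) In the first case $\|h\|\le 1/4$ and $|P(x^*+h)-P(x^*)|\le t\sum_{j\ge1}4^{-j}=t/3$. In the second, $|P-P(x^*)|\le2t$ on the segment from $x^*$ to $x^*+h$. Hence $|q_j(h)|\le2t(2d^2)^j$, and also $\|h\|\le 5$. For $d\ge2$ this gives the claim, and we may assume $d\geq 2$ by increasing $d$.

b) Scale so that the maximum is $1/4$. The average of the points $x^*+h_i$ lies in $L_\sigma$, and a) applies.

c) Let $\delta=1/(20d^2)$ and $y=(c+\delta(x^*+h/\delta))/(1+\delta)$. By a), $f(y)\le\max\{f(c),f^*+t/2\}$. The polynomial $\zeta\mapsto P(x^*+\zeta(y-x^*))-P(x^*)$ is therefore bounded by $2t$ on $[0,1]$. Between $\zeta=1$ and $\zeta=1+\delta$ it changes by at most $2t\sum_{j\ge1}10^{-j}<t/4$. The value $\zeta=1+\delta$ corresponds to $c+h$. ■

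For $h\ne0$, the function $\sigma\mapsto\log p_\sigma(h)$ is a maximum of affine functions. We call its right derivative the *rate* of $h$ at $\sigma$. **The rate is nondecreasing in $\sigma$ and belongs to $\{0,1,1/2,\dots,1/d\}$.** A statement about the rates of a subspace refers to all its nonzero vectors.

A *cut* on a bounded convex set $E\subset B_4$ evaluates $f$ at the centroid $y$ of $E$ and replaces $E$ by $\{x\in E:\nabla f(y)^T(x-y)<0\}$. Volumes are taken in the affine hull of $E$, and the process stops if the set becomes empty.

**Lemma 2.2:** After $j$ cuts at most a fraction $(1-1/e)^j$ of the volume remains. If $\{f\le\theta\}$ occupies a larger fraction of $E$, then the best evaluated point satisfies $f\le\theta$.

**Proof.** By Grünbaum's theorem [6], a convex subset of a convex body which misses its centroid has at most $1-1/e$ of its volume. Every point discarded by the cut at $y$ has value at least $f(y)$. ■

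**Lemma 2.3:** Let $c\in B_3$ and $0\le\sigma\le2N-2$. Each of the following takes $O(n^2\lambda)$ evaluations.

a) If $c$ has depth $\sigma$, one can compute a Euclidean norm $\|\cdot\|_\sigma\approx p_\sigma$.

b) There is a test which accepts $c$ whenever $c$ has depth $\sigma$. Whenever it accepts, it returns a point of depth $\sigma$.

The proof is in Appendix A. Taking $c=x^*$ shows that the norms in a) also exist at depths which the algorithm has not reached.

### 2.2 Fast and slow directions

Let $r(w,\sigma)$ be the largest dimension of a subspace with rates at least $w$ at $\sigma$. It is nondecreasing in $\sigma$. A depth is called *critical* if $r(w,\cdot)$ jumps there for some
$$w\in\{1,1/2,\dots,1/D\}\cup\{W,2W,\dots,(3n+1)W\}.$$
There are at most $n(D+3n+1)$ critical depths.

The *splitting at* $a$ is computed as follows. Choose a basis $e_1,\dots,e_n$ orthogonal for both $\|\cdot\|_a$ and $\|\cdot\|_{a+\ell}$, with
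$$\|e_i\|_{a+\ell}=2^{\mu_i\ell}\|e_i\|_a,\qquad\mu_1\ge\dots\ge\mu_n.$$
Put $F^0=\{0\}$. For $1\le k\le D$ let $F^k$ be the span of those $e_i$ with $\mu_i>\frac12(\frac1k+\frac1{k+1})$. Choose $j\in\{1,4,\dots,3n+1\}$ such that $((j-1)W,(j+2)W]$ contains no $\mu_i$. Let $U$ be the span of those $e_i$ with $\mu_i>(j+2)W$. Then $F^1\subset\dots\subset F^D\subset U$.

**Lemma 2.4:** Suppose that $0\le a$, $a+2\ell\le b$, $b+\ell\le2N-2$, and $[a,b+\ell]$ contains no critical depth.

a) For $1\le k\le D$, the rates of $F^k$ are at least $1/k$ from $a+\ell$ on. For $0\le k\le D$, the subspace $F^k$ has a complement $Z^k$ with rates at most $1/(k+1)$ up to $b$.

b) The rates of $U$ are at least $W$ from $a+\ell$ on, and $U$ has a complement $Z$ with rates at most $(3n+2)W$ up to $b$. Moreover,
$$p_\sigma(z)\le2^{O(Kn\lambda)}p_\sigma(u+z)\qquad(u\in U,\ z\in Z,\ a+2\ell\le\sigma\le b).$$

**Proof.** Consider the splitting at any $\tau$. Replacing $p$ by the Euclidean norms changes a mean rate over $[\tau,\tau+\ell]$ by $O(\lambda)/\ell\le W/4$. Since rates are monotone:

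(∗) The span of $e_1,\dots,e_i$ has rates at least $\mu_i-W/4$ at $\tau+\ell$. The span of $e_i,\dots,e_n$ has rates at most $\mu_i+W/4$ at $\tau$.

a) For $k=0$ take $Z^0=\mathbb R^n$. Let $k\ge1$. No rate lies strictly between $1/(k+1)$ and $1/k$. By (∗), the space $F^k$ of the splitting at $\tau$ has rates at least $1/k$ at $\tau+\ell$. The span of the other basis vectors has rates at most $1/(k+1)$ at $\tau$. Hence
$$r(1/k,\tau)\le\dim F^k\le r(1/k,\tau+\ell).$$
This dimension is thus the same for $\tau=a$ and $\tau=b$. Take as $Z^k$ the span of the other basis vectors at $\tau=b$. The rates show that it meets the space $F^k$ of the splitting at $a$ only in $0$.

b) By (∗), $U$ has rates at least $(j+1)W$ at $a+\ell$, and $r(jW,a)\le\dim U$. Hence $r(jW,b+\ell)\le\dim U$. In the splitting at $b$ we therefore have $\mu_i<jW+W/4$ for $i>\dim U$. These basis vectors span a complement $Z$ with rates at most $(j+\frac12)W$ at $b$.

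For the last inequality we may assume $p_\sigma(z)=1$ and $p_\sigma(u+z)\le1$. Then $p_\sigma(u)\lesssim1$, and
$$p_{\sigma-\ell}(u)\lesssim2^{-(j+1)K\lambda},\qquad p_{\sigma-\ell}(z)\ge2^{-(j+1/2)K\lambda}.$$
Lemma 2.1 b) gives $p_\sigma(u+z)\ge p_{\sigma-\ell}(u+z)\gtrsim2^{-(j+1/2)K\lambda}$. ■

There are thus three kinds of directions. Those in $F^D$ shrink quickly and will be handled by (1.1). The remaining directions of $U$ shrink by only $2^{O(\lambda)}$ when the depth grows by $s$, so a few cuts suffice for them. The directions transversal to $U$ shrink so slowly that their coordinates can usually be kept fixed.

## 3 The search step

Throughout this section we assume:

**(S)** The numbers $a,b$ satisfy the hypotheses of Lemma 2.4, and $a+\ell+M\le\sigma\le b-m$. The point $c$ has depth $\sigma$ and $\tilde c$ has depth $\sigma-1$. The affine subspace $\tilde c+U$ contains an unknown point $x^0\in B_2$ of depth $\sigma+m$.

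The next lemma says that one distant gradient determines a hyperplane passing very close to $x^0$. It is proved in Appendix B.

**Lemma 3.1:** There is $\rho=2^{-O(\lambda)}\le 1$ with the following property. Let $h\in U$, with $\frac12\le\|h\|_\sigma\le2$, have constant rate $1/k$ on $[\sigma-M,\sigma+m]$, where $k\le D$. Let $2^{Ks}\le R\le Y$, and let $y\in\tilde c+U$ satisfy $\|y-\tilde c-Rh\|_\sigma\le\rho$. Then $y\in B_4$, and for some $A>0$:

a) $\nabla f(y)^Th\ge A/2$, and $|\nabla f(y)^Tu|\le2^{O(s)}A\|u\|_\sigma$ for $u\in U$.

b) $|\nabla f(y)^Tz|\le2^{O(s)}A\|z\|_\sigma/R$ if $z\in U$ has rate at most $1/(k+1)$ at $\sigma+m$.

c) $|\nabla f(y)^T(y-x^0)-k(f(y)-f(\tilde c))|\le2^{O(s)}A/R$.

Put $r=\dim F^D$. For $i\le r$ let $k_i$ be the least $k$ with $e_i\in F^k$, and let $R_i=2^{Kn(n+2-i)s}$.

**Algorithm 3.1:**

*Step 1.* For $i=1,\dots,r$, choose $h^i$ in the span of $e_1,\dots,e_i$ such that $\|h^i\|_\sigma=1$ and $\nabla f(y^j)^Th^i=0$ for $j<i$. Evaluate at $y^i=\tilde c+R_ih^i$.

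*Step 2.* Let $H$ be the set of solutions of (1.1) in $\tilde c+U$.

*Step 3.* Make $T$ cuts on $\{x\in H\cap B_3:\|x-c\|_\sigma\le Q\}$ and return the best point. •

If some $y^i$ is outside $B_4$, or the last set is empty, the algorithm reports failure.

**Theorem 3.1:** Under (S), Algorithm 3.1 returns a point of depth $\sigma+s$.

**Proof.** We show by induction that for each $i\le r$ there is
$$\bar h^i\in F^{k_i}\cap Z^{k_i-1}\quad\text{with}\quad\|h^i-\bar h^i\|_\sigma\le\rho/R_i. \tag{3.1}$$

Suppose this holds for all indices $j\le i$. The vector $\bar h^j$ has constant rate $1/k_j$ on $[\sigma-M,\sigma+m]$, so Lemma 3.1 applies to $\bar h^j$ and $y^j$. It gives $\nabla f(y^j)^Th^j\ge A/4$. The functionals
$$\varphi_j(u)=\nabla f(y^j)^Tu\,/\,\nabla f(y^j)^Th^j$$
therefore have norm at most $2^{O(s)}$ on $U$. The matrix $(\varphi_j(h^l))$ is triangular with unit diagonal. Hence $h^1,\dots,h^i$ span the same space as $e_1,\dots,e_i$, and on that space
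$$\|u\|_\sigma\le2^{O(ns)}\max_{j\le i}|\varphi_j(u)|. \tag{3.2}$$

Suppose in addition that $i=\dim F^k$, and let $v\in U$ be annihilated by $\varphi_1,\dots,\varphi_i$. Write $v=u+z$ with $u\in F^k$ and $z\in Z^k$. Then $z\in U$, and $k_j\le k$ for $j\le i$. Lemma 3.1 b) gives
$$|\varphi_j(u)|=|\varphi_j(z)|\le2^{O(s)}\|z\|_\sigma/R_j.$$
Using (3.2) and $\|z\|_\sigma\le\|u\|_\sigma+\|v\|_\sigma$, we obtain
$$\|u\|_\sigma\le2^{O(ns)}\|v\|_\sigma/R_i. \tag{3.3}$$
If $i=0$, then simply $u=0$.

To prove (3.1) for an index $l$, apply (3.3) with $v=h^l$ and $k=k_l-1$, and take $\bar h^l=z$. Here $i<l$, so either $u=0$ or $R_i\ge2^{Kns}R_l$. This completes the induction.

By Lemma 3.1 c) and (3.2), there is $x^1\in H$ with $\|x^1-x^0\|_\sigma\le2^{-Kns}$. If $r=0$, take $x^1=x^0$. For a vector $v$ parallel to $H$, (3.3) with $k=D$ gives
$$p_{\sigma+s+1}(v)\lesssim2^s\|u\|_\sigma+2^{s/(D+1)}\|z\|_\sigma\lesssim\|v\|_\sigma.$$
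Hence $p_{\sigma+s+1}(x-x^0)\le1/(80d^2)$ on a $\|\cdot\|_\sigma$-ball of $H$ with center $x^1$ and radius $2^{-O(\lambda)}$. This ball lies in $B_3$, and by Lemma 2.1 c) its points have depth $\sigma+s$. Since $\|x^0-c\|_\sigma\lesssim1$, it is contained in the set of Step 3. Lemma 2.2 concludes the proof. ■

## 4 The general algorithm and its complexity

It remains to choose the affine subspace $\tilde c+U$. For this we run a second center of gravity method on a set $G\subset U^\perp$. We denote by $\pi$ the orthogonal projection onto $U^\perp$. The iterations are grouped into phases, and $a$ is the depth at which the current phase began.

**Algorithm 4.1:** Set $c=0$ and $\sigma=a=0$.

*Step 1.* If $\sigma\ge N$, return $c$. Otherwise compute $\|\cdot\|_\sigma$ and put
$$E=\{x\in B_2:\|x-c\|_\sigma\le Q\}.$$
If $\sigma<a+\ell+M$, go to Step 4. The first time in a phase that $\sigma\ge a+\ell+M$, compute the splitting at $a$ and set $G=\pi(E)$.

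*Step 2.* Let $g$ be the centroid of $G$. Make $T$ cuts on $E\cap(g+U)$. If they produce $\tilde c$ with $f(\tilde c)\le f(c)+2^{-\sigma}$, go to Step 3. Otherwise let $E'$ be the intersection of $E$ with the open half-spaces of $\mathbb R^n$ given by these cuts. Replace $G$ by
$$G\cap\pi\{y:\text{the }\|\cdot\|_\sigma\text{-ball of radius }1/Q\text{ about }y\text{ lies in }E'\}$$
and go to Step 4.

*Step 3.* Run Algorithm 3.1 and test its result at depth $\sigma+s$. If the test accepts, let $c$ be the point it returns and go to Step 5.

*Step 4 (slow iteration).* Make $K^2ns$ cuts on $E$ and let $c$ be the best point.

*Step 5.* Set $\sigma:=\sigma+s$. If the phase has had more than $4M/s+(\sigma-a)/(sD)$ slow iterations, close it and set $a:=\sigma$. Go to Step 1. •

Assume for the moment that $4M\le N$. Then every depth used below is at most $2N-2$.

The point $c$ always has depth $\sigma$ in Step 1. After Step 3 this follows from Lemma 2.3 b). After Step 4 it follows from Lemma 2.2, because $E$ contains $x^*+\{p_{\sigma+s}\le1/4\}$, which contains a $\|\cdot\|_\sigma$-ball of radius $2^{-s-O(\lambda)}$.

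**Lemma 4.1:** If a phase begins at $a$ and is closed at $a'$, then $[a,a'+m+\ell]$ contains a critical depth.

**Proof.** Suppose not. Then Lemma 2.4 applies with $b=a'+m$. Let $\sigma_1$ be the depth at which $G$ was initialized.

We first count the updates of $G$. At an update, $E'\cap(g+U)$ has too little volume to contain a ball of $g+U$ of radius $1/Q$. The new $G$ is therefore a convex set which misses $g$, and its volume is at most $1-1/e$ times the old one.

On the other hand, all the points evaluated in that execution of Step 2 have values above $f^*+2^{-\sigma}$. Hence $E'$ contains $x^*+\{p_\sigma\le1/4\}$. It follows that throughout the phase
$$G\supset\pi\big(x^*+\{p_{a'}\le2^{-O(\lambda)}\}\big).$$
In particular there are no updates if $U=\mathbb R^n$. For $\alpha>0$ put $G_\alpha=\pi(x^*+\{z\in Z:p_{\sigma_1}(z)\le\alpha\})$. By Lemma 2.4 b), the initial $G$ is contained in $G_\alpha$ for some $\alpha=2^{O(Kn\lambda)}$. By the same lemma, $G$ always contains $G_\alpha$ for some $\alpha=2^{-O(\lambda)-(3n+2)W(a'-a)}$. Comparing volumes, the number of updates is
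$$O\big(Kn^2\lambda+n^2W(a'-a)\big).$$

Now suppose that Step 3 fails at depth $\sigma$. By Theorem 3.1, $g+U$ has no point of $B_2$ of depth $\sigma+m$. With the same $G$, Step 2 cannot produce $\tilde c$ at any depth $\sigma'\ge\sigma+m+1$, so $G$ is updated by then. Each value of $G$ thus accounts for $O(m/s)$ slow iterations.

The number of slow iterations in the phase is therefore at most
$$\frac{\ell+M}s+1+O\Big(\frac{Kn^2\lambda m}s\Big)+O(n^2Wm)\frac{a'-a}s.$$
Since $Kn^2\lambda m\le M/K$ and $n^2Wm=1/(KD)$, the phase could not have been closed. ■

**Theorem 4.1:** Under (H1) and (H2), a deterministic algorithm finds $x$ with $f(x)-f^*\le2^{-N}$ using at most $(n\log(dN))^{O(1)}N^{6/7}$ evaluations. The implied constant is absolute.

**Proof.** Suppose first that $4M>N$. Then $N\le(n\lambda)^{O(1)}$. By Lemma 2.1 a), $p_N(h)\le2^Np_0(h)\le2^N4d^2\|h\|$. Hence $O(n(N+\lambda))$ cuts on $B_2$ suffice.

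Otherwise run Algorithm 4.1. A closed phase has length greater than $4M>m+\ell$. Each critical depth thus belongs to at most two of the intervals of Lemma 4.1, and there are $O(n(D+n))$ phases.

There are at most $N/s+1$ iterations, each using $O(n^2\lambda)$ evaluations outside Step 4. By the closing rule, the number of slow iterations is
$$O\Big(n(D+n)\frac Ms+\frac N{sD}\Big),$$
and each uses $O(ns)$ further evaluations. The total is $(n\lambda)^{O(1)}(D^6+N/D)$, and $D=\lceil N^{1/7}\rceil$. ■

## 5 Analytic and Gevrey functions

For $A,\gamma\ge1$, let $\mathcal G(n,A,\gamma)$ consist of the $C^\infty$ functions on $[-4,4]^n$ which satisfy (H1) and
$$|\partial_i^jf|\le A^j(j!)^\gamma\qquad(1\le i\le n,\ j\ge0).$$
The case $\gamma=1$ is the analytic one.

**Theorem 5.1:** For $N\ge4$, accuracy $2^{-N}$ is reached on all of $\mathcal G(n,A,\gamma)$ with $(n\gamma\log(AN))^{O(1)}N^{6/7}$ evaluations.

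**Proof.** Put $j=20(N+n)$ and $\Lambda=4Aj^{\gamma+1}$. By Faà di Bruno's formula, the $j$th derivative of $f(4\cos\theta_1,\dots,4\cos\theta_n)$ in any one variable is at most $\Lambda^j$ in modulus. Consider the tensor Chebyshev expansion of $f$. Integrating by parts, a coefficient whose largest index is $l>\Lambda^2$ is at most $2^n(\Lambda/l)^j\le2^nl^{-j/2}$ in modulus.

There are at most $(2l)^n$ such coefficients. Their basis polynomials are bounded by 1 and have gradients bounded by $nl^2$. Discarding all these terms gives (H2) with $d=n\lceil\Lambda^2\rceil$, and Theorem 4.1 applies. ■

**Theorem 5.2:** Every deterministic algorithm which reaches accuracy $2^{-N}$ on all convex functions of $\mathcal G(n,1,1)$ needs $\Omega(\sqrt{N/\log N})$ evaluations in the worst case.

**Proof.** We use functions of the first coordinate only. Let $x_1,\dots,x_{J-1}$ be the queries and $x_J$ the output. Put
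$$d_j=2(J-j)+2,\qquad\tau=1/(3000J^3),\qquad\theta=3Jd_0\tau,$$
so that $24J\theta\le1/10$. Define weights by $w_{d_0}=1$ and
$$w_{l-1}=\tau^jw_l\quad\text{for } l\in\{d_{j-1},d_{j-1}-1\},\ 1\le j\le J.$$
Set $w_l=0$ for $l>d_0$.

Starting from $c_0=0$ and $f_0=x^{d_0}$, we construct polynomials $f_j=\sum_{l=d_j}^{d_0}b_l(x-c_j)^l$ such that
$$|b_l-w_l|\le24j\theta w_l\ \ (l\text{ even}),\qquad|b_l|\le24j\theta w_l\ \ (l\text{ odd}). \tag{5.1}$$
The query $x_j$ is answered with $6^{-d_0-1}f_j$.

Given $x_j$, choose $c_j=c_{j-1}\pm3J\tau^j$ with $|x_j-c_j|\ge3J\tau^j$. Summing the geometric series of later moves shows that $|x_i-c_j|\ge2J\tau^i$ for $i\le j$. Write $k=d_{j-1}$ and $\beta=\tau^{j-1}$, so that $w_{l+1}\le w_l/\beta$ for $l\ge k$.

Expand $f_{j-1}$ about $c_j$, using $\binom{l+u}u\le d_0^u$ and $d_0|c_j-c_{j-1}|=\theta\beta$. A coefficient of order $l\ge k$ changes by at most $4\theta w_l$. For $u\geq1$, the coefficient of order $k-u$ has modulus at most $4w_k(\theta\beta)^u$. Now let
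$$\omega(x)=\prod_{i<j}\Big(\frac{x-x_i}{c_j-x_i}\Big)^2.$$
This product has at most $2J$ linear factors. The Taylor coefficients of order $l$ of $\omega$ and $1/\omega$ at $c_j$ are therefore bounded by $w_{k+l}/w_k$ and $\beta^{-l}$, respectively.

Put $f_j=f_{j-1}+\omega v$. Here $v$ is the polynomial of degree less than $k$ for which the part of $f_j$ of order less than $k$ equals $w_{k-2}(x-c_j)^{k-2}$. The double zeros of $\omega$ preserve all the earlier answers.

Since $w_{k-2}\le w_k(\theta\beta)^2$, the coefficient of $v$ of order $k-u$ is bounded by $10w_k(\theta\beta)^u$. For $l\ge k$, the coefficient of $\omega v$ of order $l$ is then bounded by
$$\sum_{u\ge1}10(\theta\beta)^uw_{l+u}\le20\theta w_l.$$
This proves (5.1).

For odd $l$ we have $w_l^2=w_{l-1}w_{l+1}$. With $X=x-c_J$, the odd terms of $f_J$ thus satisfy
$$|b_lX^l|\le(w_{l-1}X^{l-1}+w_{l+1}X^{l+1})/20.$$
Hence $f_J\ge w_2X^2/2$. Since $l(l-1)\le3(l-1)(l-2)$ for $l\ge3$, we also get $f_J''\ge0$.

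Moreover $|c_J|\le1$, and $|f_J|\le6^{d_0+1}$ on the complex disc of radius 5. By Cauchy's estimates, $6^{-d_0-1}f_J\in\mathcal G(n,1,1)$. Finally $w_2=\tau^{J(J+1)}$, so the error at $x_J$ is at least $2^{-O(J^2\log 2J)}$. ■

**Theorem 5.3:** If $n=1$ and (H1), (H2) hold, then $(\log(dN))^{O(1)}\sqrt N$ evaluations suffice. Consequently, for fixed $A$ and $\gamma$, the deterministic complexity of $\mathcal G(1,A,\gamma)$ is $(\log1/\varepsilon)^{1/2+o(1)}$.

**Proof.** Call a *break* a depth at which the rate changes to a value at least $1/\sqrt N$. There are at most $\sqrt N$ breaks.

From a point $c$ of depth $\sigma$ we form several candidates. The first is the result of $T$ cuts on the set $E$ of Algorithm 4.1. For the others take $y=c+Rv$, where $\|v\|_\sigma=1$ and $\log R$ runs over the powers of two up to $4N$. The candidate, when defined, is
$$y-k\,\frac{f(y)-f(c)}{f'(y)},\qquad k=\text{the integer nearest to }\frac{f'(y)(y-c)}{f(y)-f(c)}.$$
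Test every candidate in $B_3$ at depth $\sigma+s'$, for each power of two $1\le s'\le\sqrt N$. Advance by the largest $s'$ accepted.

The first candidate succeeds whenever $p_{\sigma+s'}\le Qp_\sigma$, and in particular for $s'=1$. Suppose that this inequality fails and that no break is within $12s'$ of $\sigma$. Then the rate has a constant value $1/k$ on that interval, and $u=s'/k>K\lambda$.

Choose the coordinate so that $x^*=0$ and $p_\sigma(x)=|x|$. The definition of $p$ at $\sigma\pm12s'$ gives
$$2^\sigma(P(x)-P(0))=\pm x^k+\sum_{j\ne k}b_jx^j,\qquad|b_j|\le2^{-12u|j-k|}.$$
Since $f\ge f^*$ at $\pm2^u$, the sign is positive and $k$ is even.

One value of $R$ lies in $[2^{2u},2^{4u}]$, and for it $2^{3u/2}\le|y|\le2^{5u}$. This point is in the domain because $p_{\sigma-12s'}(y)\le1$. Both $2^\sigma(f(y)-f(c))$ and $2^\sigma yf'(y)/k$ equal $y^k(1+O(2^{-7u}+y^{-2}))$. As $|c|\lesssim1$ and $k\le d$, rounding gives the right $k$. The candidate has modulus $O(2^{-3u/2})\le2^{-u}/4$, so it has depth $\sigma+s'$.

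Thus, if $\Delta$ is the distance to the nearest break, an iteration advances by at least a fixed fraction of $\min\{\sqrt N,1+\Delta\}$. There are $O(\sqrt N\log N)$ iterations. The last assertion follows from the approximation in the proof of Theorem 5.1 and from Theorem 5.2. ■

## 6 Conclusions

For analytic and Gevrey pseudoconvex functions with a minimizer well inside the domain, intersecting tangent hyperplanes improves the worst case rate of cutting plane methods, even when the minimizer is degenerate. In fixed dimension, the exponent of $\log1/\varepsilon$ in the deterministic complexity lies between $1/2$ and $6/7$. We have determined it only for $n=1$.

The gain appears only when $\log1/\varepsilon$ exceeds a polynomial in $n$, and the algorithm uses exact arithmetic and exact centroids. No claim is made about its practical efficiency.

## A Proof of Lemma 2.3

Put $t=2^{-\sigma}$ and $S=\{x\in B_4:f(x)\le f(c)+t\}$.

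a) For $i=1,\dots,n$, choose a unit vector $w$ orthogonal to the previously found normals $\nu^1,\dots,\nu^{i-1}$. By bisection on the integers in $[-2N-K\lambda,3]$, find $j$ with $c+2^{j-1}w\in S$ and $c+2^jw\notin S$. Lemma 2.1 shows that $j$ exists when $c$ has depth $\sigma$.

Put $v^i=2^jw$ and $y=c+v^i$. Let $\nu^i=\nabla f(y)$ if $y\in B_4$, and $\nu^i=y$ otherwise. In both cases $(\nu^i)^T(x-y)<0$ on $S$. We may thus scale $\nu^i$ by a positive factor so that $(\nu^i)^Tv^i=1$.

Lemma 2.1 c) gives $|(\nu^i)^Th|\le80d^2p_\sigma(h)$ for all $h$. Since $S\subset L_{\sigma-1}$, we also have $p_\sigma(v^i)\le(2d)^{O(1)}$. The matrix $((\nu^i)^Tv^l)$ is triangular with unit diagonal and entries bounded by $(2d)^{O(1)}$. Its inverse has norm at most $2^{O(\lambda)}$. Together with Lemma 2.1 b), this gives $p_\sigma(\sum u_iv^i)\approx\|u\|$. We take the norm for which the $v^i$ are orthonormal.

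b) Run the same procedure and reject if it breaks down. Use the coordinates $x=c+\sum u_iv^i$, and let $C=\{x\in B_4:\max_i|u_i|\le Q\}$. The test has three parts.

(i) Reject unless $c\pm v^i/Q\in S$ for all $i$.

(ii) Make $T$ cuts on each of the sets $C\cap\{\pm u_i\ge Q/2\}$. Reject if a point of $S$ is found.

(iii) Make $T$ cuts on $C\cap B_3$, obtaining $c'$. Accept and return $c'$ if $f(c)\le f(c')+t$.

If $c$ has depth $\sigma$, all three parts are passed, by a) and Lemma 2.1.

Conversely, suppose that the test accepts. By (i), $S$ contains the convex hull $V$ of the points $c\pm v^i/Q$. If $S\not\subset C$, then $S\cap C$ has a point $y$ with some $|u_i|=Q$. The set $\frac34y+\frac14V\subset S$ occupies at least a fraction $(4nQ^2)^{-n}$ of one of the sets in (ii). By Lemma 2.2 the test would have rejected. Hence $S\subset C$.

Put $\Delta=f(c)+t-f^*$. By Lemma 2.1 a), the set $x^*+(S-x^*)/(64d^2)$ lies in $C\cap B_3$, and $f\le f^*+\Delta/4$ on it. Lemma 2.2 gives $f(c')\le f^*+\Delta/4$. Acceptance then implies $\Delta\le\Delta/4+2t$. Therefore $f(c')\le f^*+t$. ■

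## B Proof of Lemma 3.1

We write $O^*(X)$ for a quantity bounded in modulus by $2^{O(s)}X$. Put $t=2^{-\sigma}$ and $\Phi=(P-f^*)/t$, and expand
$$\Phi(x+\zeta h)=\sum_ja_j(x)\zeta^j.$$
By (H2), $\Phi$ and its gradient are within $1$ of $(f-f^*)/t$ and its gradient. Let $\Omega$ be the convex set of points of $\tilde c+U$ within $\|\cdot\|_\sigma$-distance $2\rho$ of the segment $[x^0,\tilde c]$.

For $x\in\Omega$ and $|\zeta|\le2Y$ we have $x+\zeta h\in B_4$, since
$$\|\zeta h\|\le p_{\sigma-M}(\zeta h)\lesssim Y2^{-WM}=Y^{-2}.$$

*Bounds on the coefficients.* Let $\sigma-M\le\tau\le\sigma+m$, so that $p_\tau(h)\approx2^{(\tau-\sigma)/k}$. Let $x'$ have depth $\tau$. By Lemma 2.1 b) and c), $|\Phi(x+\zeta h)|\le3\cdot2^{\sigma-\tau}$ whenever $p_\tau(x-x')$ and $p_\tau(\zeta h)$ are at most a suitable $\rho_1=2^{-O(\lambda)}$. Markov's inequality gives
$$|a_j(x)|\le2^{O(\lambda)(j+1)}\,2^{(\sigma-\tau)(1-j/k)}\qquad\text{if }p_\tau(x-x')\le\rho_1. \tag{B.1}$$

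Every point of $[x^0,\tilde c]$ has depth $\sigma-1$. We choose $\rho$ so small that (B.1) applies on $\Omega$ for all $\tau\in[\sigma-M,\sigma-1]$. Taking the two extreme values of $\tau$, and using $M/k\ge2WM$, we get on $\Omega$
$$a_j=O^*(1)\quad(j\le k),\qquad a_j=O^*(Y^{-3(j-k)})\quad(j>k).$$

Put $q=a_k(x^0)$. For $x\in\Omega$ we have $p_{\sigma-M}(x-x^0)\lesssim Y^{-3}$, because the rates of $U$ are at least $W$. By (B.1), the polynomial $\xi\mapsto a_k(x^0+\xi(x-x^0))$ is $O^*(1)$ on an interval $[0,\xi_0]$ with $\xi_0\gtrsim Y^3$. Hence $a_k(x)=q+O^*(Y^{-3})$. Altogether,
$$\Phi(x+\zeta h)=q\zeta^k+a_{k-1}(x)\zeta^{k-1}+O^*(|\zeta|^{k-2})\qquad(x\in\Omega,\ 1\le|\zeta|\le2Y). \tag{B.2}$$

*The leading coefficient.* Choose $\tau$ with $Y2^{(\tau-\sigma)/k}=2^{C\lambda}$, where $C$ is a large absolute constant independent of $K$. Then $\tau\in[\sigma-M,\sigma]$, and $x^0\pm Yh\notin L_\tau$ by Lemma 2.1. Consequently $\Phi(x^0\pm Yh)\ge2^{-O(s)}Y^k$. Comparing with (B.2), $k$ is even and $q\ge2^{-O(s)}$.

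In particular $k\ge2$, so (B.2) also holds for $(f-f^*)/t$. Put $\psi=a_{k-1}/(kq)$. This polynomial is $O^*(1)$ on $\Omega$.

*The function $\psi$ is almost affine.* For $\eta=\pm1$, $x\in\Omega$ and $\xi=O^*(1)$, (B.2) gives
$$\frac{f(x+(\eta Y+\xi)h)-f^*}t=qY^k+\eta kqY^{k-1}(\xi+\psi(x))+O^*(Y^{k-2}).$$
Take $x',x''\in\Omega$, with $\xi'=-\psi(x')$ and $\xi''=-\psi(x'')$. The two corresponding values are at most $qY^k+O^*(Y^{k-2})$. By quasiconvexity, the same bound holds at every convex combination of the two points. Using both signs of $\eta$, we obtain for $0\le\alpha\le1$
$$\psi(\alpha x'+(1-\alpha)x'')=\alpha\psi(x')+(1-\alpha)\psi(x'')+O^*(1/Y). \tag{B.3}$$
Geometrically, the midpoints of long chords parallel to $h$ lie almost on a hyperplane, as they do exactly for a quadratic.

Now put $x=y-Rh$. The ball of $\tilde c+U$ with center $x$ and radius $\rho$ lies in $\Omega$. By (B.1) with $\tau=\sigma+m$, we have $\psi=O^*(2^{-m/k})$ within $p_{\sigma+m}$-distance $\rho_1$ of $x^0$. In particular $\psi(x^0)=O^*(1/Y)$. Apply Markov's inequality to the difference between $\psi$ and its affine interpolant on $[x^0,x]$. By (B.3),
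$$\nabla\psi(x)^T(x-x^0)=\psi(x)+O^*(1/Y). \tag{B.4}$$

Let $z$ be as in b), with $\|z\|_\sigma=1$. Then $p_{\sigma+m}(z)\lesssim2^{m/(k+1)}$, so
$$\nabla\psi(x^0)^Tz=O^*(2^{-m/(k(k+1))})=O^*(1/Y).$$
The segments $[x+\xi z,x^0]$ and $[x,x^0+\xi z]$ have the same midpoint. By (B.3), for $0\le\xi\le\rho$,
$$\psi(x+\xi z)-\psi(x)-\psi(x^0+\xi z)+\psi(x^0)=O^*(1/Y).$$
Markov's inequality in $\xi$ yields
$$\nabla\psi(x)^Tz=O^*(1/Y). \tag{B.5}$$

*The gradient at $y$.* The remainder in (B.2) is a polynomial of degree at most $d$ in $x$ and in $\zeta$. Apply Markov's inequality to it along a vector $u\in U$ with $\|u\|_\sigma=1$, and then in $\zeta\in[R,2R]$. This gives
$$\nabla\Phi(y)^Tu=kqR^{k-1}\nabla\psi(x)^Tu+O^*(R^{k-2}),$$
$$\nabla\Phi(y)^Th=kqR^{k-1}+k(k-1)q\psi(x)R^{k-2}+O^*(R^{k-3}).$$
Take $A=tkqR^{k-1}$. Since $\nabla\psi(x)^Tu=O^*(1)$, these formulas and (B.5) prove a) and b). Replacing $P$ by $f$ adds only errors $O^*(t)=O^*(A/R)$.

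Finally, $y-x^0=Rh+(x-x^0)$. The same formulas and (B.2) give
$$\nabla\Phi(y)^T(y-x^0)-k\Phi(y)=kqR^{k-1}\big(\nabla\psi(x)^T(x-x^0)-\psi(x)\big)+O^*(R^{k-2}).$$
By (B.4) the right hand side is $O^*(R^{k-2})$. Since $0\le f(\tilde c)-f^*\le2t$, part c) follows. ■
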